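# Linear Multiclass Margin Classifiers Are Consistent on Gaussian Data Only When the Loss Is Well-Specified

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two Gaussian classes of equal probability and covariance, every calibrated convex margin loss recovers Fisher's linear discriminant. The same indifference to the loss holds for Gaussian features with an unknown link, by the theorems of Brillinger and of Li and Duan. We prove that it disappears with three or more classes. A convex permutation equivariant relative margin (PERM) loss is consistent for linear classification on Gaussian data if and only if its own link function is the true one, up to scale. No smoothness is assumed. For Gaussian mixtures this is a zero-one law: a loss with the softmax link is consistent on every mixture, and any other loss is inconsistent on almost every balanced mixture. Thus the standard multiclass support vector machines fail, and cross entropy is the only consistent Fenchel-Young loss without a margin term. We also find the exact order of the bias near symmetric configurations, show that no convex PERM loss tolerates uniform label noise on Gaussian features, and give a single Gaussian model on which all these losses have excess error bounded away from zero.

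## 1 Introduction

A surrogate loss is usually justified by classification-calibration. This property says that minimizing the surrogate risk over *all* measurable functions yields a Bayes classifier. It says nothing about minimization over a restricted class, even one that contains a Bayes classifier. The first test of a restricted theory is the classical one of linear classifiers and Gaussian data.

With two classes, the test has a well-known outcome. Least squares gives the direction of Fisher's discriminant (Fisher, 1936). Brillinger (1982) and Li and Duan (1989) showed that, for Gaussian features, convex losses find the right direction whatever the link between scores and class probabilities. When the two classes are balanced, the threshold is right too. Hence the hinge, logistic, exponential and square losses all return the same Bayes classifier.

Wang and Scott (2024) identified PERM losses as the multiclass counterpart of margin losses. They proved that every regular PERM loss has a bijective link function, and they proposed consistency for restricted classes as a use of the framework. This leads to the question studied here.

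> *Which multiclass margin losses recover the Bayes classifier when linear scores are fitted to Gaussian data?*

We answer it for all convex PERM losses of at most exponential growth. The link function, which plays no role for two classes, decides the answer for three or more. The difference comes from an elementary fact. In dimension at least two, a vector field whose Jacobian is everywhere a multiple of the identity must be affine. In dimension one, every field has this property.

### 1.1 Our contributions

• **Theorem 3.1: characterization of consistency.** For $k\ge3$, a convex PERM loss is consistent on a Gaussian family if and only if its link is correct up to scale. Consistency on an arbitrarily small neighborhood of one symmetric model already forces the correct link. So does the weaker conclusion of Li and Duan, which ignores intercepts.

• **Theorem 3.2: a zero-one law.** A loss that fails on one Gaussian mixture fails on almost every balanced Gaussian mixture. The same holds for Gaussian features under a regularity condition met by the standard examples.

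• **Theorem 3.3: the order of the bias.** Near a symmetric model, the error grows as a power of the asymmetry. The exponent is determined by the first nonzero Hermite coefficient of the link mismatch.

• **Section 4: consequences for standard losses.** Hinge, square and sparsemax losses fail on Gaussian mixtures. A sum of two consistent losses can be inconsistent. Under uniform label noise, no convex PERM loss is consistent.

• **Theorem 5.1: one model that defeats every loss.** For each $k\ge3$ there is a Gaussian model on which the excess error is bounded below uniformly over all convex PERM losses. Tuning the loss to the distribution does not help.

### 1.2 Background

Let $(X,Y)$ take values in $\mathbb R^d\times[k]$. A class-score function $f$ predicts $\arg\max_j f_j(X)$, with ties resolved in favor of the smallest index. Its risk under a loss $\mathcal L=(\mathcal L_1,\dots,\mathcal L_k)$ is $\mathbb E\,\mathcal L_Y(f(X))$. The *conditional risk* of a probability vector $p$ is $C_p(v)=\sum_yp_y\mathcal L_y(v)$.

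Classification-calibration is a property of the functions $C_p$ (Bartlett et al., 2006; Tewari and Bartlett, 2007). For a class $\mathcal H$ of score functions, *$\mathcal H$-consistency* asks that minimizing the surrogate risk over $\mathcal H$ also minimize the classification error over $\mathcal H$. In this work $\mathcal H$ is the class of affine functions, and it always contains a Bayes classifier.

### 1.3 Related work

• **Consistency under a wrong link.** The results of Brillinger (1982) and Li and Duan (1989) concern a single coefficient vector, as do the related conditions of Ruud (1983) for discrete choice. Koo et al. (2008) showed that the binary support vector machine recovers Fisher's rule on balanced Gaussian classes. With several coefficient vectors, the conditioning argument behind these results places the estimate in the correct subspace (Li, 1991). We use that argument in Lemma A.2. Our question is what happens inside the subspace.

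• **Multiclass counterexamples.** Least squares can mask a class (Hastie et al., 1994). Thrampoulidis et al. (2020) computed the errors of least squares and class averaging in Gaussian models. The closest work to ours is Cheng and Duchi (2025, §4.3). They point out the contrast between $k=2$ and $k\ge3$, and construct an arbitrarily small perturbation of the link that destroys consistency. These results treat particular losses or particular links. To our knowledge, no characterization of the consistent pairs was known.

• **$\mathcal H$-consistency and label noise.** Long and Servedio (2013) and Zhang and Agarwal (2020) study realizable problems, and Awasthi et al. (2022) give general $\mathcal H$-consistency bounds. In binary classification, convex losses can fail under uniform noise on specially constructed features (Long and Servedio, 2010). The hinge loss can also fail on rotation-invariant features when the noise depends on more than the true score (Awasthi et al., 2015). Our failures use Gaussian features and labels that depend only on the true scores.

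• **Hermite expansions.** The index in Theorem 3.3 is modeled on the information exponent of single-index problems (Ben Arous et al., 2021). Here it measures a population bias.

### 1.4 Notations

Let $V=\{v\in\mathbb R^k:\sum_jv_j=0\}$, and let $\Pi$ be the orthogonal projection onto $V$. Adding a constant to all scores affects neither the predictions nor the losses below. We therefore take all scores, gradients and matrices on $V$. We write $I$ for the identity on $V$, $\partial U$ for the Jacobian of a field $U:V\to V$, and $\gamma_\Gamma$ for the $N(0,\Gamma)$ density on $V$.

We use three standard facts about permutations of coordinates. They fix no nonzero vector of $V$. Every linear map of $V$ that commutes with them is a multiple of $I$. The permutations of a nonzero vector sum to zero and span $V$.

## 2 Convex PERM losses and Gaussian models

By the relative margin form of Wang and Scott (2024, Theorem 2.5), a PERM loss can be written as
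$$\mathcal L_y(v)=\psi\big((v_y-v_j)_{j\ne y}\big)$$
for a symmetric function $\psi:\mathbb R^{k-1}\to\mathbb R$, called its template.

**Definition 2.1 (Convex PERM loss).** We call $\mathcal L$ a *convex PERM loss* if $\psi$ is convex, nonconstant, and satisfies $0\le\psi(z)\le Ce^{C\|z\|}$ for some $C$. The loss is *conic* if $\psi$ is affine on every ray from the origin.

The perceptron loss is conic. Conic losses are degenerate for our purposes, because the zero function always minimizes their risk.

**Definition 2.2 (Response function).** A *response function*, or inverse link, is a measurable map $\pi$ from $V$ to the probability simplex with the following properties, up to null sets.

1. It is permutation equivariant.
2. Each $\pi_y$ is bounded away from zero on bounded sets.
3. If $s_i>s_j$ then $\pi_i(s)\ge\pi_j(s)$, strictly when $s_i$ is the largest score.

Examples are the softmax, the multinomial probit $\pi_y(s)=\int_{\{\arg\max x=y\}}\gamma_I(x-s)\,dx$, and *uniform label noise*
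$$\pi(s)=(1-\eta)\,e_{\arg\max s}+\eta\,\mathbf 1/k,\qquad 0<\eta<1. \tag{1}$$

**Definition 2.3 (Gaussian families).** We consider two families of distributions. In both, a *model* is indexed by $m\in V$ and a positive definite matrix $\Gamma$ on $V$.

* **(G) Gaussian features.** Fix a response function $\pi$. Let $X\sim N(0,\Sigma)$ and $s=WX+m$, where $W$ maps onto $V$. Let $\mathbb P(Y=y\mid X)=\pi_y(s)$ and $\Gamma=W\Sigma W^\top$.
* **(M) Gaussian mixtures.** Let $\mathbb P(Y=y)=p_y>0$ and $X\mid Y=y\sim N(\mu_y,\Sigma)$, with affinely independent means. After an affine change of $X$, we may take $\Sigma$ to be the identity and $\sum_y\mu_y=0$. Put
$$\Gamma=(\langle\mu_i,\mu_j\rangle)_{ij},\qquad m=\Pi\,(\log p_j-\Gamma_{jj}/2)_j,\qquad s=(\langle\mu_j,X\rangle)_j+m.$$
The response function is $\pi=\mathrm{softmax}$.

Here $\Sigma$ is positive definite and $d\ge k-1$, so every pair $(m,\Gamma)$ occurs. A model is *balanced* if $m=m_0(\Gamma)$, where $m_0=0$ in (G) and $m_0(\Gamma)=-\frac12\Pi\,\mathrm{diag}(\Gamma)$ in (M). In (M) this means equal priors. A model is *equilateral* if $m=0$ and $\Gamma=tI$.

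In both families the Bayes classifier is $\arg\max s$. The joint density of $(s,Y)$ is proportional to
$$w_y(s)\,\gamma_\Gamma(s-m),\qquad\text{where } w_y=\pi_y\text{ in (G) and }w_y(s)=e^{s_y}\text{ in (M)}. \tag{2}$$
For (M), this holds because $p_y$ times the likelihood ratio of class $y$ to the standard Gaussian is proportional to $e^{s_y}$.

**Definition 2.4 (Consistency).** A loss is *consistent* on a model if every minimizer of its risk over affine score functions yields the Bayes classifier almost surely. It is *slope-consistent* if every minimizer has the form $cs+b$, with $c>0$ and $b\in V$.

Appendix A shows that the risk is coercive and that a consistent loss has a unique minimizer $cs$. Consistency in this sense is therefore equivalent to the usual definition by minimizing sequences.

**Definition 2.5 (Matching).** A convex PERM loss *matches* $\pi$ if it is not conic and there is $c>0$ such that $cs$ minimizes $C_{\pi(s)}$ for almost every $s\in V$.

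For a regular PERM loss, this says that the link function of Wang and Scott sends $\pi(s)$ to the relative margins of $cs$. Matching is thus the statement that the loss is well-specified, up to a temperature.

The next proposition is the part of the binary theory that survives for every $k$.

**Proposition 2.6.** *Let $\mathcal L$ be a convex PERM loss whose template is differentiable at $0$ with $\nabla\psi(0)\prec0$. Then $\mathcal L$ is consistent on every equilateral model.*

For $k=2$, the hypothesis is exactly classification-calibration (Bartlett et al., 2006), and every balanced model is equilateral. We recover the classical fact that all calibrated convex margin losses are consistent on all balanced binary models.

## 3 Characterization of consistency

Throughout this section, $\mathcal L$ is a convex PERM loss, and we fix one of the two families together with its response function $\pi$.

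**Theorem 3.1.** *Let $k\ge3$. The following are equivalent.*

* *(a) $\mathcal L$ matches $\pi$.*
* *(b) $\mathcal L$ is consistent on every model.*
* *(c) For some $t>0$, $\mathcal L$ is consistent on all balanced models with $\Gamma$ in a neighborhood of $tI$.*
* *(d) For some $t>0$, $\mathcal L$ is slope-consistent on all models $(m,tI)$ with $m$ in a neighborhood of $0$.*

Under (a), the function $cs$ minimizes the risk among all measurable functions whenever $s$ has a density, Gaussian or not. So for $k\ge3$, the Gaussian assumption does not enlarge the set of losses whose risk is always minimized by a Bayes classifier.

The theorem leaves open the possibility that a mismatched loss fails only rarely. To rule this out, call a function $h$ on $V$ *radially analytic* if the following holds for all $c_0,\delta>0$. There is a complex neighborhood of $c_0$ on which $c\mapsto h(cs)$ extends holomorphically for almost every $s$, with modulus at most $Ce^{\delta\|s\|^2}$. The softmax, the probit, the noise model (1) and the gradient of the cross entropy all have this property (Appendix C).

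**Theorem 3.2 (Zero-one law).** *Let $k\ge3$, and suppose that $\mathcal L$ does not match $\pi$. In each of the following cases, $\mathcal L$ is inconsistent on the balanced model with parameter $\Gamma$ for Lebesgue-almost every $\Gamma$.*

1. *The family is (M).*
2. *The family is (G), $\psi$ is differentiable at $0$, and either $\pi$ or every $\nabla\mathcal L_y$ is radially analytic.*

Both theorems follow from a local expansion. Define the *mismatch field*
$$F_c(s)=\sum_yw_y(s)\,\nabla\mathcal L_y(cs),$$
which exists almost everywhere. A non-conic loss matches $\pi$ exactly when $F_c=0$ for some $c>0$.

Suppose that $\mathcal L$ does not match $\pi$ but is consistent on the equilateral model $(0,tI)$, with minimizer $c_0s$. Let $q$ be the lowest degree present in the Hermite expansion of $F_{c_0}$ in $L^2(\gamma_{tI})$.

**Theorem 3.3 (Order of the bias).** *Let $k\ge3$. Then $2\le q<\infty$, and the following hold as $\varepsilon\downarrow0$.*

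1. *For every symmetric $S$ outside a proper algebraic set, consider the balanced model with $\Gamma=tI+\varepsilon S$. The risk minimizer disagrees with the Bayes classifier with probability $\Theta(\varepsilon^{\lfloor q/2\rfloor})$. In (M), its excess classification error is $\Theta(\varepsilon^{2\lfloor q/2\rfloor})$.*
2. *For every $\xi\in V$ outside a proper algebraic set, let $Ms+b$ be the risk minimizer on the model $(\varepsilon\xi,tI)$. The distance from $M$ to the multiples of $I$ is $\Theta(\varepsilon^{q-1})$.*

For example, take the square loss $\frac12\|v-\Pi e_y\|^2$ in (M). The convolution $(F_c*\gamma_{tI})(m)$ is proportional to $\sum_ye^{m_y}\big(cm+(ct-1)\Pi e_y\big)$. Its linear term vanishes at $c_0=1/(k+t)$. Its quadratic term is then a nonzero multiple of $\sum_ym_y^2\,\Pi e_y$, so $q=2$.

Classifiers without intercepts admit a similar characterization.

**Proposition 3.4.** *Let $k\ge3$. Consider the balanced models of (G), and minimize the risk over linear score functions only. Then consistency on all these models, and consistency near one equilateral model, are each equivalent to the following condition: $\mathcal L$ is not conic, and $F_c$ is an even function for some $c>0$. If the condition fails, the conclusion of Theorem 3.2 holds under the hypotheses of its second case.*

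## 4 Consequences for standard losses

We assume $k\ge3$ in this section.

**Corollary 4.1 (Gaussian mixtures single out the softmax).** *A convex PERM loss that matches the softmax is consistent on every model of (M). Any other is inconsistent on almost every balanced model of (M). Moreover:*

1. *No loss with a piecewise polynomial template matches the softmax.*
2. *Let $\Omega$ be a continuous, convex, symmetric function on the simplex that vanishes at the vertices. The Fenchel-Young loss $\mathcal L_y(v)=\Omega^*(v)-v_y$ of Blondel et al. (2020) matches the softmax if and only if $\Omega$ is a positive multiple of the negative Shannon entropy.*

*Proof.* The dichotomy follows from Theorems 3.1 and 3.2.

For item 1, suppose that $\sum_ye^{s_y}\nabla\mathcal L_y(cs)=0$ on an open set where the gradients are polynomials. Exponentials of distinct linear forms are linearly independent over the polynomials, so every gradient vanishes there. Such open sets cover almost all of $V$. The loss would therefore be constant.

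For item 2, matching means that $\nabla\Omega^*(cs)=\mathrm{softmax}(s)$. Equivalently, $\Omega^*(v)=c\log\sum_je^{v_j/c}$ up to an additive constant. Taking conjugates and using $\Omega(e_y)=0$ gives $\Omega(p)=c\sum_jp_j\log p_j$. ∎

Item 1 covers the square loss and sparsemax (Martins and Astudillo, 2016). It also covers the support vector machines of Weston and Watkins (1998), Crammer and Singer (2001) and Lee et al. (2004), with plain, squared or Huberized hinges.

**Example 4.2 (Sums of losses).** A pairwise loss $\sum_{j\ne y}\phi(v_y-v_j)$ has $F_c=0$ in (M) whenever $\phi'(-z)=e^{z/c}\phi'(z)$, because the terms cancel in pairs. So the multiclass exponential loss matches the softmax with $c=1/2$. The cross entropy matches it with $c=1$.

Wang and Scott proved that the average of these two losses is classification-calibrated. To test it for matching, take $s=\tau\,\Pi e_1$ and $x=e^{c\tau}$. The first coordinate of the equation $F_c(s)=0$ reads
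$$x^{1/c}=\frac{x^2(x+k)}{2x+k-1}.$$
The right side is asymptotic to $x^2/2$, so this fails for every $c$. Each of the two losses is consistent on all Gaussian mixtures, while their average is inconsistent on almost all balanced ones.

**Corollary 4.3 (Logistic regression).** *In (G), multinomial logistic regression is inconsistent on almost every balanced model, unless $\pi(s)=\mathrm{softmax}(cs)$ almost everywhere for some $c>0$.*

*Proof.* Here $F_c(s)=\mathrm{softmax}(cs)-\pi(s)$. Apply Theorem 3.2. ∎

Thus the failure found by Cheng and Duchi (2025) occurs for every non-logistic response function, including the probit.

**Corollary 4.4 (Label noise).** *Consider (G) with uniform label noise (1), at any rate $0<\eta<1$. With or without intercepts, every convex PERM loss is inconsistent on some balanced models arbitrarily close to each equilateral model. If its template is differentiable at $0$, it is inconsistent on almost every balanced model.*

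*Proof.* It suffices to rule out a non-conic loss with $F_c$ even, since this includes the case $F_c=0$. For such a loss, $cs$ is the unique risk minimizer among linear functions (Appendix B).

Let $C_i$ be the conditional risk when label $i$ has the top score. Fix an ordering of the coordinates, with $i$ first and $j$ last. On the corresponding open cone, evenness gives $\nabla C_i(v)=\nabla C_j(-v)$ almost everywhere. Hence $C_i(v)+C_j(-v)$ is constant on the cone, with value $2\psi(0)$. Since $s$ and $-s$ have the same law, the risk of $cs$ equals $\psi(0)$. This is also the risk of the zero function, contradicting uniqueness. ∎

## 5 One Gaussian model on which every loss fails

So far the loss has been fixed before the model. The next theorem reverses the order. By Proposition 2.6, it has no binary analogue.

**Theorem 5.1.** *For every $k\ge3$, there are a balanced model of type (G) with a Lipschitz response function and a number $\delta>0$ with the following property. For every convex PERM loss, every minimizer of the risk over affine score functions has excess classification error at least $\delta$.*

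The response function is $\pi(s)=\frac1k\big(\mathbf 1+\varepsilon s/(1+\|s\|_\infty)\big)$ for a small fixed $\varepsilon$. It is not a gradient field. Because of this, a rotation of the Bayes scores is more strongly correlated with the labels than the Bayes scores themselves. We show that this keeps the minimizer of every convex PERM loss away from the Bayes scores.

## 6 Discussion and Future Directions

Classification-calibration does not distinguish between the softmax and other links. For three or more classes, consistency on Gaussian mixtures does. It requires the softmax link, even when the goal is only classification and not probability estimation.

• **Size of the gap.** Our theorems concern exact consistency and the local order of the bias. The constants in Theorem 3.3 depend on the loss, and the constant in Theorem 5.1 is not explicit. Finding the worst-case excess error of a given loss over a Gaussian family remains open.

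• **Combining losses.** Losses that match a response function with the same $c$ are closed under addition. In Example 4.2, replacing $e^{-z}$ by $e^{-z/2}$ restores consistency. Temperatures should therefore be aligned before losses are summed.

• **Beyond convexity and Gaussianity.** A nonconvex loss may approach its infimum only as the scores diverge, a case our argument does not treat. The theorem of Li and Duan also covers elliptical features, whereas our proof uses the heat equation. We do not know the characterization in either setting.

## Appendix A. Properties of the risk

Put $\Lambda=\sum_y\mathcal L_y$. This is a convex, permutation invariant function on $V$. By convexity, the gradients of the $\mathcal L_y$ inherit at most exponential growth from $\psi$. This justifies the differentiations under the integral below.

**Lemma A.1.** *The function $\Lambda$ is coercive. In every model, the risk is coercive on the affine score functions and attains its minimum.*

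*Proof.* If $\Lambda$ had a nonzero direction of recession, all permutations of that direction would be directions of recession. They generate $V$ as a convex cone, so $\Lambda$ would be constant. Each $\mathcal L_y$ would then be both convex and concave. Being nonnegative, it would be constant, which is excluded.

Hence $\Lambda(v)\ge a\|v\|-a'$ for some $a>0$ and $a'$. The class probabilities are bounded below on $\{\|X\|\le1\}$. So the risk of $f$ is at least a positive multiple of $\mathbb E[\|f(X)\|;\,\|X\|\le1]$, minus a constant. This expectation is a norm on affine functions. ∎

**Lemma A.2.** *Every risk minimizer is an affine function of $s$. Moreover, if $f$ is affine in $X$ and the Bayes label belongs to $\arg\max f(X)$ almost surely, then $f=cs$ for some $c\ge0$.*

*Proof.* In both families we can write $f(X)=\theta(s)+G$, where $\theta$ is affine and $G$ is a centered Gaussian vector independent of $(s,Y)$. By Jensen's inequality, dropping $G$ does not increase the risk. All class probabilities are positive, so equality would give $\mathbb E\Lambda(v+G)=\Lambda(v)$ for some $v$. Then $\Lambda$ is affine on $v+\mathrm{supp}\,G$, and coercivity forces $G=0$.

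For the second claim, consider a point where $s_i=s_j$ exceeds the other scores. Near it, the affine function $f_i-f_j$ is nonnegative where $s_i>s_j$ and nonpositive where $s_i<s_j$. Hence $f_i-f_j=c_{ij}(s_i-s_j)$ with $c_{ij}\ge0$. For distinct $i,j,l$, adding these identities gives
$$(c_{ij}-c_{il})(s_i-s_j)+(c_{jl}-c_{il})(s_j-s_l)=0.$$
So all the $c_{ij}$ are equal. ∎

From now on we work with affine maps $\theta(s)=Ms+b$ of $V$, and we write $\iota(s)=s$. For a model $\omega=(m,\Gamma)$, the risk is, by (2), a positive multiple of
$$R_\omega(\theta)=\sum_y\int\mathcal L_y(\theta(s))\,w_y(s)\,\gamma_\Gamma(s-m)\,ds.$$
For invertible $M$, define
$$u_\theta(m,\Gamma)=\sum_y\int w_y(s)\nabla\mathcal L_y(\theta(s))\,\gamma_\Gamma(s-m)\,ds,\qquad g(\theta,\omega)=(u_\theta,\ \partial_mu_\theta).$$
The gradient of $R_\omega$ with respect to $(b,M)$ is $(u_\theta,\ (\partial_mu_\theta)\Gamma+u_\theta m^\top)$. Thus $g$ is the gradient, up to an invertible linear map that depends analytically on $\omega$. At an equilateral model, equivariance gives
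$$g(c\iota,(0,tI))\in E:=\{0\}\times\mathbb RI\qquad\text{for all }c>0. \tag{3}$$

The next two lemmas take the place of smoothness assumptions on $\psi$ and $\pi$.

**Lemma A.3.** *Fix $c>0$ and a model $\omega_0$. For $\theta,\theta'$ near $c\iota$ and $\omega$ near $\omega_0$, the difference $d(\omega)=g(\theta,\omega)-g(\theta',\omega)$ satisfies*
$$\|d(\omega)\|\le C\|\theta-\theta'\|,\qquad \|d(\omega)-d(\omega_0)\|\le C\|\theta-\theta'\|\,\|\omega-\omega_0\|.$$

*Proof.* The weights that multiply $\nabla\mathcal L_y(\theta(s))$ in $g$, and their derivatives in $\omega$, are bounded by $Ce^{-a\|s\|^2}$ for some $a>0$. It is therefore enough to prove
$$\int\|\nabla\mathcal L_y(\theta(s))-\nabla\mathcal L_y(\theta'(s))\|\,e^{-a\|s\|^2}ds\le C\|\theta-\theta'\|.$$

Suppose first that $\mathcal L_y$ is smooth. By convexity, the operator norm of its Hessian is at most its Laplacian. Interpolate linearly between $\theta$ and $\theta'$, and change variables at each intermediate map. For some $a'>0$, this bounds the integral by
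$$C\|\theta-\theta'\|\int\Delta\mathcal L_y(v)\,e^{-a'\|v\|^2}dv=C\|\theta-\theta'\|\int\mathcal L_y(v)\,\Delta\big(e^{-a'\|v\|^2}\big)\,dv.$$
The last integral is controlled by the growth bound on $\mathcal L_y$ alone. The general case follows by mollification and Fatou's lemma. ∎

**Lemma A.4.** *Suppose that $\mathcal L$ is not conic. Fix $c>0$ and a model $\omega_0$. Then $R_\omega$ is strongly convex on a neighborhood of $c\iota$, uniformly for $\omega$ near $\omega_0$.*

*Proof.* For a smooth, compactly supported $\chi\ge0$, put $J_\chi(\theta)=\int\Lambda(\theta(s))\chi(s)\,ds$. The weights in (2) are bounded below on the support of $\chi$. Hence there is $a>0$ such that $R_\omega-aJ_\chi$ is convex for all $\omega$ near $\omega_0$. A change of variables shows that $J_\chi$ is smooth near $c\iota$. It suffices to find $\chi$ for which its Hessian at $c\iota$ is positive definite.

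Let $\Lambda_c(s)=\Lambda(cs)$. Its distributional Hessian $\mathbf H$ is a measure with values in the positive semidefinite matrices. The second derivative of $J_\chi$ at $c\iota$, in the direction of an affine map $D$, is
$$c^{-2}\int\chi(s)\,D(s)^\top\mathbf H(ds)\,D(s).$$
This is immediate for smooth $\Lambda$ and follows in general by mollification.

Choose $\chi_1\le\chi_2\le\cdots$ with $\chi_N=1$ on the ball of radius $N$. The null spaces of the corresponding quadratic forms decrease. If none of the forms is positive definite, some $D\ne0$ lies in all the null spaces. Positive semidefiniteness then gives $\mathbf HD=0$, that is, $(D\cdot\nabla)\nabla\Lambda_c=0$ in the sense of distributions. So $\nabla\Lambda_c$ is invariant, almost everywhere, under the flow of the vector field $D$. Subdifferentials are convex hulls of limits of gradients (Rockafellar, 1970, Theorems 25.5 and 25.6). Hence the subdifferential of $\Lambda_c$ is constant along every flow line.

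By coercivity, the domain of the conjugate $\Lambda_c^*$ has nonempty interior. Let $Z$ be the set of gradients $\nabla\Lambda_c^*(p)$ at points of differentiability. Such a gradient is the only point at which $p$ is a subgradient of $\Lambda_c$ (Rockafellar, 1970, Theorems 23.5 and 25.1). It is therefore fixed by the flow, and so $D$ vanishes on $Z$.

The set $Z$ is permutation invariant. If it contains a nonzero point, its affine hull is $V$, and $D=0$. Otherwise $\Lambda_c^*$ is constant on the interior of its domain. Then $\Lambda_c$ is a constant plus a support function, so it is affine on rays from the origin. The same holds for each of its convex summands, and $\mathcal L$ is conic. Both alternatives are contradictions. ∎

**Lemma A.5.** *A conic loss is neither consistent nor slope-consistent on any model. A non-conic loss is consistent on $\omega$ if and only if $g(c\iota,\omega)=0$ for some $c>0$. In that case $c\iota$ is the unique minimizer.*

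*Proof.* For a conic loss, $R_\omega$ is affine and nonnegative on every ray from $0$. So $0$ is a minimizer. For a non-conic loss, consistency implies stationarity at some $c\iota$ with $c>0$, by Lemma A.2. Conversely, such a stationary point is a minimizer by convexity, and it is unique by Lemma A.4. ∎

**Proof of Proposition 2.6.** At an equilateral model, the risk is invariant under conjugation of $\theta$ by permutations. Averaging a minimizer over these conjugations gives a minimizer $c\iota$ with $c\in\mathbb R$.

The hypothesis gives $\nabla\mathcal L_y(0)=-a\,\Pi e_y$ with $a>0$. The derivative of the risk of $c\iota$ at $c=0$ is therefore $-a\,\mathbb Es_Y$. In every model,
$$\mathbb Es_Y=\frac1k\,\mathbb E\sum_{i<j}(\pi_i(s)-\pi_j(s))(s_i-s_j)>0. \tag{4}$$
So $c>0$, and $0$ is not a minimizer. In particular the loss is not conic, and Lemma A.5 applies. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.3 and Proposition 3.4

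The following lemma is where the assumption $k\ge3$ enters.

**Lemma B.1.** *Let $\dim V\ge2$, and let $P:V\to V$ be a nonzero homogeneous polynomial map of degree at least two. Then $\partial P(\xi)\notin\mathbb RI$ for some $\xi$.*

*Proof.* Suppose otherwise, and work in any basis of $V$. The off-diagonal derivatives vanish, so $P_i$ depends only on $\xi_i$. The diagonal derivatives agree, so $P_i'(\xi_i)=P_j'(\xi_j)$ for all $\xi$ and $i\ne j$. These derivatives are therefore constant, which is impossible in degree at least two. ∎

**Proof of Theorem 3.3.** Put $\omega_0=(0,tI)$ and
$$U(m)=u_{c_0\iota}(m,tI)=(F_{c_0}*\gamma_{tI})(m).$$
Up to nonzero factors, the derivatives of $U$ at $0$ are the Hermite coefficients of $F_{c_0}$. The loss is non-conic by Lemma A.5 and does not match $\pi$, so $F_{c_0}\ne0$. Completeness of the Hermite polynomials gives $q<\infty$. Stationarity says that $U(0)=0$ and $\partial U(0)=0$, so $q\ge2$. Let $P\ne0$ be the homogeneous Taylor term of $U$ of degree $q$.

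*Step 1: expansion of the gradient.* Let $\omega_\varepsilon$ denote the perturbed model. Set $r=\lfloor q/2\rfloor$ in part 1 and $r=q-1$ in part 2. We claim that
$$g(c_0\iota,\omega_\varepsilon)=\varepsilon^rh+O(\varepsilon^{r+1}), \tag{5}$$
where $h\notin E$ for all directions outside a proper algebraic set.

In part 2, the left side is $(U(\varepsilon\xi),\partial U(\varepsilon\xi))$. So $h=(0,\partial P(\xi))$, and the claim follows from Lemma B.1.

In part 1, $m_0$ is linear and vanishes at $tI$, so $\omega_\varepsilon=(\varepsilon m_0(S),\,tI+\varepsilon S)$. By the heat equation, differentiating the Gaussian convolution in $\varepsilon$ amounts to applying the constant-coefficient operator
$$A=\tfrac12\sum_{i,j}S_{ij}\,\partial_i\partial_j+m_0(S)\cdot\nabla$$
in the variable $m$. The $j$-th Taylor coefficient of the left side of (5) is thus
$$\frac1{j!}\big(A^jU(0),\ \partial A^jU(0)\big).$$
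For $j<r$ it involves only derivatives of order at most $2r-1<q$, so it vanishes. The coefficient $h=h(S)$ for $j=r$ is polynomial in $S$. It remains to find one $S$ with $h(S)\notin E$.

Take $S=\xi\xi^\top$, so that the second-order part of $A$ is $\frac12\partial_\xi^2$. There are two cases.

* If $q=2r$, then $A^rU(0)=2^{-r}(2r)!\,P(\xi)$. This is nonzero for some $\xi$.
* If $q=2r+1$, then $\partial A^rU(0)=2^{-r}(2r)!\,\partial P(\xi)$. By Lemma B.1, this is not a multiple of $I$ for some $\xi$.

This proves the claim.

*Step 2: a change of scale cannot absorb the gradient.* Fix a direction with $h\notin E$. By (5) and Lemma A.4, for small $\varepsilon$ the minimizer $\theta_\varepsilon$ is unique and satisfies
$$\|\theta_\varepsilon-c_0\iota\|=O(\varepsilon^r).$$
Apply the second bound of Lemma A.3 to $\theta_\varepsilon$ and $c_0\iota$. Since $g(\theta_\varepsilon,\omega_\varepsilon)=0$ and $g(c_0\iota,\omega_0)=0$, we obtain
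$$g(\theta_\varepsilon,\omega_0)=-\varepsilon^rh+O(\varepsilon^{r+1}). \tag{6}$$

Write $\theta_\varepsilon(s)=cs+Ns+b$, where $N$ has trace zero. By (3) and the first bound of Lemma A.3, the left side of (6) lies within $C(\|N\|+\|b\|)$ of $E$. Since $h\notin E$, we conclude that
$$\|N\|+\|b\|=\Theta(\varepsilon^r). \tag{7}$$

In part 2, the first component of $h$ is zero. Hence (6) and Lemma A.3 give $\|u_{c\iota+b}(\omega_0)\|\le C(\|N\|+\varepsilon^{r+1})$. On the other hand, $u$ is the gradient of the risk with respect to $b$, and $u_{c\iota}(\omega_0)=0$ by (3). Strong convexity yields $\|b\|\le C(\|N\|+\varepsilon^{r+1})$. Together with (7), this shows that $\|N\|=\Theta(\varepsilon^{q-1})$, which is part 2.

*Step 3: from parameters to classifiers.* Put $D(s)=Ns+b$. If $\theta_\varepsilon$ predicts $j$ where the Bayes label is $i$, then
$$|s_i-s_j|\le C\|D\|(1+\|s\|).$$
This event has probability $O(\|D\|)$.

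For the reverse bound, fix a closed ball $K_{ij}$ of dimension $k-2$ inside each facet $\{s_i=s_j>\text{all other scores}\}$. As in the proof of Lemma A.2, the seminorm $\sum_{i<j}\int_{K_{ij}}|D_i-D_j|$ vanishes only on multiples of $\iota$. It is therefore a norm on affine maps whose linear part has trace zero. On the normal line through $s\in K_{ij}$, the boundary between $i$ and $j$ moves by an amount comparable to $|D_i(s)-D_j(s)|$. The density is bounded below near $K_{ij}$, so the disagreement probability is $\Omega(\|D\|)$.

For the softmax, $|\pi_i-\pi_j|$ is at most $|s_i-s_j|$ everywhere and is comparable to it near $K_{ij}$. Integrating this gap over the same regions shows that the excess error is $\Theta(\|D\|^2)$. Now (7) gives part 1. ∎

**Proof of Theorem 3.1.** If (a) holds, then $F_c=0$, so $g(c\iota,\omega)=0$ for every model. Lemma A.5 gives (b). By Lemma A.2, (b) implies both (c) and (d).

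Suppose that (c) or (d) holds. Then $\mathcal L$ is consistent on $(0,tI)$. Under (d), this follows by averaging a minimizer $c_0\iota+b$ over permutations and applying Lemma A.5. If $\mathcal L$ did not match $\pi$, part 1 of Theorem 3.3 would contradict (c), and part 2 would contradict (d). ∎

**Proof of Proposition 3.4.** Here $m=0$ and $b=0$. The lemmas of Appendix A apply to the subspace of linear maps, with $g$ replaced by its second component. At $c\iota$, this component is
$$\int F_c(s)\,s^\top\Gamma^{-1}\gamma_\Gamma(s)\,ds,$$
which depends only on the odd part of $F_c$. If the loss is non-conic and $F_c$ is even, then $c\iota$ is the unique minimizer for every $\Gamma$.

Conversely, suppose that the loss is consistent near $tI$, with minimizer $c_0\iota$ at $tI$. If the odd part of $F_{c_0}$ is nonzero, its lowest Hermite degree is odd and at least three. The case $q=2r+1$ of Step 1, followed by Step 2, gives $\|N\|=\Theta(\varepsilon^r)$. This contradicts consistency.

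The last assertion follows from the argument of Appendix C, applied to the second component of $g$. ∎

## Appendix C. Proof of Theorem 3.2

By Lemma A.5, we may assume that the loss is not conic. We index the balanced models by $\Gamma$.

*Analyticity.* The map $(c,\Gamma)\mapsto g(c\iota,\Gamma)$ is real analytic for $c>0$. If the gradients of the loss are radially analytic, its integrand extends holomorphically in $(c,\Gamma)$ under an integrable Gaussian bound. If $w$ is radially analytic, the same is true after the substitution $v=cs$. The latter case includes (M).

Let $\mathcal U$ be the set of $\Gamma$ for which $c\mapsto R_\Gamma(c\iota)$ has a negative right derivative at $0$. This set is open, since the condition says that $R_\Gamma(c\iota)<R_\Gamma(0)$ for some $c>0$. It contains every $\Gamma$ at which the loss is consistent.

For $\Gamma\in\mathcal U$, the risk has a unique minimizer $c(\Gamma)>0$ along the ray. Its second derivative there is positive, by Lemma A.4. The implicit function theorem shows that $c(\Gamma)$ is analytic. By Lemma A.5, the consistent models form the zero set of the analytic map
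$$\Gamma\longmapsto g(c(\Gamma)\iota,\Gamma),\qquad\Gamma\in\mathcal U.$$
If this zero set has positive measure, it contains a whole connected component of $\mathcal U$. We show that every component contains an equilateral model. Condition (c) of Theorem 3.1 would then hold, contrary to the assumption that the loss does not match $\pi$.

*Case 2.* Here $\nabla\mathcal L_y(0)=-a\,\Pi e_y$ for some $a\in\mathbb R$. By (4), $\mathcal U$ is the entire positive definite cone if $a>0$, and it is empty otherwise.

*Case 1.* Let $\psi^\circ$ be the directional derivative of $\psi$ at $0$. It is sublinear and symmetric. Given $Y=y$, the margin vector $(s_y-s_j)_{j\ne y}$ equals $\delta_y(\Gamma)+G_y$. Here $G_y$ is a centered Gaussian vector, and
$$\delta_y(\Gamma)=\big(\tfrac12\|\mu_y-\mu_j\|^2\big)_{j\ne y}$$
is linear in $\Gamma$. Define
$$H_\Gamma(\lambda)=\sum_y\mathbb E\,\psi^\circ(\lambda\delta_y(\Gamma)+G_y),\qquad \kappa(\Gamma)=\sum_y\psi^\circ(\delta_y(\Gamma)).$$
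For $\lambda>0$, scaling the means by $\lambda$ shows that $\lambda^2\Gamma\in\mathcal U$ if and only if $H_\Gamma(\lambda)<0$. Jensen's inequality and sublinearity give
$$\lambda\kappa(\Gamma)\le H_\Gamma(\lambda)\le\lambda\kappa(\Gamma)+H_\Gamma(0)\qquad(\lambda\ge0). \tag{8}$$

Let $\Gamma\in\mathcal U$. The function $H_\Gamma$ is convex, with $H_\Gamma(0)\ge0>H_\Gamma(1)$. So $\lambda^2\Gamma\in\mathcal U$ for all $\lambda\ge1$. Also, $\kappa(\Gamma)<0$ by (8).

The function $\kappa$ is convex and invariant under relabeling of the classes. It is therefore negative on the segment from $\Gamma$ to the average of its relabelings, which has the form $tI$. By (8) and compactness, the whole segment lies in $\mathcal U$ after multiplication by a large $\lambda^2$. This connects $\Gamma$ to an equilateral model within $\mathcal U$. ∎

**Examples of radial analyticity.** The noise model (1) does not depend on scale, so it is radially analytic. For the probit, the integral formula gives $|\pi_y(zs)|\le\exp((\operatorname{Im}z)^2\|s\|^2/2)$ for complex $z$.

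For the softmax, shift the scores so that their maximum is $0$. Choose $K$ with $ke^{-c_0K/2}\le1/2$, and let $\operatorname{Re}z>c_0/2$ and $|\operatorname{Im}z|<1/K$. In $\sum_je^{zs_j}$, the terms with $s_j\ge-K$ have positive real part, and one of them equals $1$. The remaining terms have total modulus at most $1/2$. Hence $\mathrm{softmax}(zs)$ is holomorphic in $z$, with entries bounded by $2$. This also covers the gradient of the cross entropy.

## Appendix D. Proof of Theorem 5.1

Let $X$ be standard Gaussian on $V$, and let $s=WX$ with $W=\Gamma^{1/2}$. Put
$$h(s)=\frac{s}{1+\|s\|_\infty},\qquad \pi(s)=\frac{\mathbf 1+\varepsilon h(s)}k,\qquad\lambda=\frac{1-\varepsilon}{1+\varepsilon}.$$
For $0<\varepsilon<1$, $\pi$ is a Lipschitz response function whose entries lie between $(1-\varepsilon)/k$ and $(1+\varepsilon)/k$.

*Step 1: choice of the model.* The function $K=\partial h-(\partial h)^\top$ is bounded and even. On the open set where $s_1>|s_j|$ for all $j\ne1$,
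$$\partial h(s)=\frac{I}{1+s_1}-\frac{s\,(\Pi e_1)^\top}{(1+s_1)^2}.$$
For $k\ge3$, this set is nonempty, and the matrix is nonsymmetric almost everywhere on it. So $K\ne0$.

Suppose that $\int K\gamma_\Gamma=0$ for all $\Gamma$. By the heat equation, all derivatives of $K*\gamma_I$ of even order would vanish at $0$. Those of odd order vanish because $K$ is even. Completeness of the Hermite polynomials would give $K=0$. We can therefore fix $\Gamma$ such that $\mathbb E\,\partial h(s)$ is nonsymmetric.

For an orthogonal matrix $O$, Gaussian integration by parts gives
$$J(O):=\mathbb E\langle h(s),WOX\rangle=\big\langle W^\top\mathbb E[\partial h(s)]\,W,\ O\big\rangle.$$
The first matrix on the right is nonsymmetric, so the identity is not a critical point of $J$ on the orthogonal group. Fix $O_*$ with $J(O_*)>J(I)>0$. Then fix $\varepsilon$ so small that $\lambda J(O_*)>J(I)$. Since $\mathbb E\,(WOX)_Y=\varepsilon J(O)/k$, we have
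$$0<\mathbb E\,(WX)_Y<\lambda\,\mathbb E\,(WO_*X)_Y. \tag{9}$$

*Step 2: a constraint that does not depend on the loss.* Let $\mathcal L$ be any convex PERM loss. Averaging a subgradient of $\psi$ at $0$ over permutations gives a decomposition
$$\mathcal L_y(v)=\psi(0)-av_y+Q_y(v),$$
where $a\in\mathbb R$ and each $Q_y$ is convex and nonnegative, with $Q_y(0)=0$. The sum $Q=\sum_yQ_y=\Lambda-\Lambda(0)$ is coercive.

For any affine $f$ and orthogonal $O$,
$$\mathbb E\,Q_Y(\lambda f(OX))\le\frac{1+\varepsilon}k\,\lambda\,\mathbb E\,Q(f(OX))=\frac{1-\varepsilon}k\,\mathbb E\,Q(f(X))\le\mathbb E\,Q_Y(f(X)).$$
The first inequality uses convexity and $Q(0)=0$. The equality uses the rotation invariance of $X$.

If $f$ minimizes the risk, comparing it with $x\mapsto\lambda f(Ox)$ therefore gives
$$a\,\big(\mathbb Ef_Y(X)-\lambda\,\mathbb Ef_Y(OX)\big)\ge0.$$
We use this according to the sign of $a$.

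* If $a>0$, then $\mathbb Ef_Y(X)\ge\lambda\,\mathbb Ef_Y(O_*X)$.
* If $a<0$, taking $O=I$ gives $\mathbb Ef_Y(X)\le0$.
* If $a=0$, comparison with the zero function gives $Q(f(X))=0$ almost surely. By coercivity $f$ is bounded, and hence constant.

Let $\mathcal C$ be the set of affine functions satisfying at least one of these three conclusions. It is a closed cone that contains every minimizer of every convex PERM loss. By (9), it contains no positive multiple of $x\mapsto Wx$.

*Step 3: a uniform gap.* Suppose that the excess errors of some $f_1,f_2,\ldots\in\mathcal C$ tend to zero. These functions are eventually nonzero. After rescaling and passing to a subsequence, they converge to some $f\in\mathcal C$ of norm one.

The gap between the two largest class probabilities is positive almost surely. So the predicted labels converge to the Bayes label in probability, and almost surely along a further subsequence. It follows that the Bayes label belongs to $\arg\max f(X)$ almost surely. By Lemma A.2, $f$ is a positive multiple of $x\mapsto Wx$, a contradiction.

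Hence the infimum $\delta$ of the excess error over $\mathcal C$ is positive. ∎
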